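\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{pifont}

\newcommand{\eps}{\varepsilon}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1 : }}
\newcommand{\fin}{\hspace*{\fill}$\Box$\medskip}

\begin{document}
\title{Flocking control against many malicious agents:\\ a logarithmic law for local containment}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines, up to constant factors, how many normal agents are needed to keep $f$ malicious agents in a flock under small disturbances of size $\eps$. Each malicious agent runs the usual flocking law with unknown falsified gains of either sign. For normal agents with bounded, sampled inputs, the answer is $\Theta(1+f/\ln(1/\eps))$. The lower bound covers every formation and every such controller, even a centralized one that knows the gains. The upper bound needs no communication, and each normal agent observes at most one neighbor. It is local: the swarm starts within $\eps$ of a planned line formation in which the places of the normal agents are chosen. It also assumes bounded gains, attraction gains bounded away from zero, a sufficiently high potential barrier, and a sufficiently short sampling period. Two further lower bounds allow unrestricted continuous-time inputs, provided that the agents keep a fixed minimum distance. Preserving all links in dimension $m$ takes $\Omega(f/\ln^m(1/\eps))$ normal agents, and with $g$ normal agents the worst-case amplification of small errors is at least exponential in $f/g$.
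\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{ flock} is a group of agents that reach a common velocity and hold a fixed shape by reacting to those nearby. The standard control laws implement the rules of Reynolds \cite{rey} through a velocity alignment term and an attraction--repulsion potential \cite{os,tjp}. Their analysis assumes that every agent applies the agreed law.

Resilient consensus and flocking methods relax this assumption by discarding suspicious information \cite{leb,sau}. They protect the normal agents and ask nothing of the others. Zhang, Yang, Jiang and Cao \cite{zhang} set a more demanding goal. Their malicious agent falsifies the gains of its own flocking law, and it must be \emph{contained}, that is, kept in the flock. They contain one such agent by arranging at least two normal neighbors around it so that the forces cancel for all gains. Several malicious agents and changeable gains are left open. The more recent repulsive cages of \cite{pet} also concern one compromised agent.

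Whether containment can serve large swarms depends on its cost. A private cage for each of $f$ malicious agents uses order $f$ normal agents. A single cage around a lattice of them in dimension $m$ would use order $f^{1-1/m}$. Force balance alone needs only two, since every inner agent of an evenly spaced line is balanced. However, a balanced formation may be unstable, and it has to be held with finite precision. This paper therefore asks \emph{how many normal agents are needed to contain $f$ malicious agents under disturbances of size $\eps$}.

Related questions have been studied for other systems. Simulations of shepherding suggest that the number of herders grows like the square root of the number of targets over a wide range \cite{lama}. In linear networks, control energy can be exponential in the ratio of states to inputs \cite{pzb,ols}. The closest precedent is due to Grigoriev, Cross and Schuster \cite{gcs}; see also \cite{es}. For a one-dimensional coupled map lattice, they estimated that two controllers can stabilize a length logarithmic in the inverse noise level, and they used pairs of controllers to cut long lattices into pieces. The logarithmic form and the paired arrangement below are thus anticipated there. Their estimates are heuristic and numerical, and they concern state feedback for known dynamics on a fixed graph. In a swarm the graph can change, the gains are adversarial and unknown, and most malicious agents are out of sight of every normal agent.

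This paper makes three contributions.
\begin{enumerate}
\item For bounded, sampled inputs, $\Theta(1+f/\ln(1/\eps))$ normal agents are necessary and sufficient (Theorem 1). Sufficiency holds near a planned formation, for bounded gains with nonvanishing attraction, a high potential barrier and fast sampling. The controller is decentralized and never learns the gains explicitly. It also tolerates gain changes that are far enough apart in time (Theorem 5).
\item If the agents must keep a minimum distance and preserve their links, a positive fraction of normal agents remains necessary at each fixed $\eps$, even with unlimited actuators (Theorem 3). In particular, surrounding a large malicious group does not suffice. Among formations with a fixed minimum distance, the error amplification of the proposed controller is optimal up to the constant in its exponent (Theorem 4).
\item The logarithm comes from sign inversion. If, in the setting of Theorem 1, the alignment and attraction gains have positive lower bounds, then $O(1+\eps^{1/6}f)$ normal agents suffice (Proposition 1).
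\end{enumerate}
These results do not include the theorem of \cite{zhang}, which allows large initial errors for one malicious agent.

Several tools are borrowed. The volume counting comes from the theory of data rates and invariance entropy \cite{ne,ck}, the propagation estimate is of Lieb--Robinson type \cite{lr}, and the low-rank approximation is in the spirit of \cite{ols}. Probing an unknown unstable plant at exponential cost appears, with full state measurement, in \cite{ch}. Computing inputs from shifted copies of recorded data follows \cite{wil,deepc}.

Section II describes the model and the problem. Section III proves the lower bounds and constructs the controller. Section IV concludes.

\section{Preliminaries}
Notations: The symbols $|\cdot|$, $|\cdot|_1$ and $\|\cdot\|$ stand for the Euclidean norm, the $1$-norm and the maximum norm. For a matrix, $\|\cdot\|$ is the norm induced by the maximum norm. For a sequence, $(\Delta\xi)_i\triangleq\xi_{i-1}-2\xi_i+\xi_{i+1}$. Positive constants $c,C$ may change from line to line. Unless stated otherwise, they depend on the fixed parameters of the model, but not on $\eps$ or on the numbers of agents.

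\subsection{Flocking of a swarm}
The swarm consists of $N=f+g$ agents in $\mathbb R^m$, of which $f\geq1$ are malicious and $g\geq1$ are normal. They obey
\begin{equation}\label{dyn}
\dot x_i=v_i,\qquad \dot v_i=u_i+w_i,\qquad \|w_i(t)\|\leq\eps,
\end{equation}
where $u_i$ is the input and $w_i$ is a measurable disturbance. Put $x_{ij}\triangleq x_i-x_j$. Two agents are \emph{linked} if $|x_{ij}|<R$. The links form the graph of the swarm, and $\mathcal N(i)$ is the set of neighbors of $i$. The attraction and repulsion potentials are those used in \cite{zhang}:
\begin{equation}\label{pot}
V_a(r)\triangleq\frac{r^2}{R^2-r^2+R^2/E},\qquad
V_r(r)\triangleq\frac{R^2-r^2}{r^2+R^2/E}.
\end{equation}
The constant $E>0$ is the height of the potential barrier.

\subsection{Malicious agents}
For a gain vector $k=(k_v,k_a,k_r)$, define
\[
F_k(x)\triangleq\nabla_x\big(k_aV_a(|x|)+k_rV_r(|x|)\big).
\]
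This function is odd, and it is smooth on a neighborhood of the closed ball $|x|\leq R$. Malicious agent $i$ chooses its own gains $k_i=(k_{vi},k_{ai},k_{ri})$ and applies
\begin{equation}\label{mal}
u_i=-\sum_{j\in\mathcal N(i)}\big(k_{vi}(v_i-v_j)+F_{k_i}(x_{ij})\big).
\end{equation}
The right-hand side is discontinuous at $|x_{ij}|=R$. Solutions are understood in the usual convexified sense: at that distance, the term of the pair may carry any measurable weight in $[0,1]$.

\head{Assumption 1}The gains belong to
\[
\mathcal K\triangleq\{k:\ |k_v|,|k_a|,|k_r|\leq\bar k,\ \ |k_a|\geq\underline k\},
\]
where $0<\underline k\leq1\leq\bar k$ are known.\fin

Every gain may be weakened, amplified or inverted. Compared with the bounded gain set of \cite{zhang}, an arbitrarily thin slab around $k_a=0$ is removed. Some exclusion is necessary, because nothing can hold together two agents with zero gains and different velocities. The conventional gains $(1,1,1)$ lie in $\mathcal K$, so any agent that is not trusted can simply be counted as malicious.

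\subsection{Problem formulation}
\head{Assumption 2}The input of each normal agent is constant on each interval $[jh,(j+1)h)$, is determined by the information available at time $jh$, and satisfies $\|u_i\|\leq U$. Here $h,U>0$ are fixed.\fin

A \emph{planned flock} is a motion $x_i^*(t)=x_i^*(0)+tv^*$ with a prescribed common velocity $v^*$. It is known to the normal agents. The \emph{error} of agent $i$ is $(x_i-x_i^*,v_i-v^*)$, measured in the maximum norm.

\head{Problem $\mathcal F(f,g,\eps)$}Choose a planned flock, including the places of the normal agents, and controllers satisfying Assumption 2. For all constant gains in $\mathcal K$, and all initial errors, disturbances and measurement errors of size at most $\eps$, every solution must satisfy the following.

\noindent\ding{172} The graph is connected for all $t\geq0$.

\noindent\ding{173} No two agents collide.

\noindent\ding{174} If the disturbances and measurement errors vanish, then the errors and the inputs of all agents tend to zero.\fin

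By \ding{174}, the velocities agree in the limit and each malicious agent is contained in the sense of \cite{zhang}. Let $g^*(f,\eps)$ be the least $g\geq1$ for which the problem is solvable.

\section{Main result}
\head{Theorem 1}Consider the swarm (\ref{dyn})--(\ref{mal}) under Assumptions 1--2. There is $E_0>0$, and for each $E\geq E_0$ there is $h_0>0$, with the following property. For every $h\leq h_0$ and $U>0$, there are $c,\eps_1>0$ such that
\begin{equation}\label{law}
\frac{\bar k h f}{\ln\lceil U/\eps\rceil}\ \leq\ g^*(f,\eps)\ \leq\ 2\left\lceil\frac{f}{c\ln(1/\eps)}\right\rceil
\end{equation}
for all $f\geq1$ and $0<\eps\leq\eps_1$. Hence $g^*(f,\eps)=\Theta(1+f/\ln(1/\eps))$.\fin

The two bounds are established in the next two subsections.

\subsection{Containment analysis}
Throughout this subsection $E>0$ is arbitrary, and the malicious agents use constant gains in $\mathcal K$ with
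\begin{equation}\label{anti}
k_{vi}=-\kappa\quad\text{for every malicious agent } i,\qquad 0<\kappa\leq\bar k.
\end{equation}
The controllers may know these gains and the exact states of all agents. Under (\ref{anti}), each malicious agent that has a neighbor expands phase volume at rate at least $m\kappa$, whatever the shape of the swarm.

\head{Theorem 2}Let (\ref{anti}) and Assumption 2 hold, and suppose that
\begin{equation}\label{toomany}
\kappa hf>g\ln\lceil U/\eps\rceil .
\end{equation}
Fix any controllers and initial states for the normal agents. Then every compact set $\Omega\subset\mathbb R^{2mf}$ of positive volume contains an initial state of the malicious agents from which, for some disturbance, a solution becomes disconnected in finite time.\fin

\noindent\textbf{Proof : }The interval $[-U,U]$ is covered by $q\triangleq\lceil U/\eps\rceil$ intervals of length $2\eps$. Let the disturbance move each input component of each normal agent to the center of such an interval, and let it vanish on the malicious agents. If $T$ is a multiple of $h$, then only $q^{mgT/h}$ sequences of accelerations of the normal agents are possible on $[0,T]$. Call these sequences \emph{words}.

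First smooth the system. Sum over all $j\neq i$ in (\ref{mal}), with weights $\chi_\delta(|x_{ij}|)\in[0,1]$. Here $\delta>0$ is small, and $\chi_\delta$ is smooth, equals $1$ on $[0,R]$ and vanishes beyond $R+\delta$. Each word $s$ then defines a global flow on the states of the malicious agents. Let $\Omega_{s,\delta}$ be the open set of initial states for which the graph stays connected on $[0,T]$. Along these trajectories the divergence is
\[
m\kappa\sum_{i\text{ malicious}}\ \sum_{j\neq i}\chi_\delta(|x_{ij}|)\geq m\kappa f.
\]
So the flow multiplies the volume of $\Omega_{s,\delta}$ by at least $e^{m\kappa fT}$.

Next bound the image of $\Omega_{s,\delta}$. In this step constants may depend on $N$, $\eps$ and the initial states of the normal agents, but not on $s,\delta,T$. Let agent $1$ be normal. Its trajectory is fixed by $s$, and $|v_1(T)|\leq C(1+T)$. Connectivity gives $|x_{i1}|\leq NR$. All accelerations are at most $C'W$, where $W\triangleq1+\max_i|v_i|$. Put $t_1\triangleq\ln(5/4)/C'$ and let $T\geq t_1$. By Gronwall's inequality, on $[T-t_1,T]$ each velocity differs from its final value by at most $W(T)/4$. Therefore
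\[
2NR\geq|x_{i1}(T)-x_{i1}(T-t_1)|\geq t_1\big(|v_i(T)|-|v_1(T)|-W(T)/2\big).
\]
Taking the fastest agent gives $W(T)\leq C(1+T)$. The image thus has volume at most $C(1+T)^{mf}$, and
\[
\sum_s\operatorname{vol}\Omega_{s,\delta}\leq C(1+T)^{mf}\exp\Big(\frac{mT}{h}(g\ln q-\kappa hf)\Big).
\]
By (\ref{toomany}), one can fix $T$, independent of $\delta$, for which this is less than $\operatorname{vol}\Omega$. So there is $z_\delta\in\Omega$ from which \emph{every} word leads to a disconnected graph at some time in $[0,T]$.

Now let $\delta\to0$. There are finitely many words, and the trajectories are uniformly bounded and uniformly Lipschitz. Along a subsequence, $z_\delta\to z\in\Omega$, the trajectories of all words converge uniformly, and their weights converge weakly-$*$ in $L^\infty$. A limit weight is $1$ where $|x_{ij}|<R$ and $0$ where $|x_{ij}|>R$, so the limits are solutions. Each limit is disconnected at some time, because the disconnected configurations form a closed set. Words with a common prefix have the same limit trajectory on that prefix.

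Finally, run the given controllers from $z$, round their inputs, and follow these limit trajectories one sampling interval at a time. This produces one of the words, and hence a closed-loop solution that becomes disconnected.\fin

Theorem 2 allows the normal agents to patrol the swarm and to make and break links, but it uses sampling and the input bound. The next two results use neither.

\head{Definition 1}Fix an initial state with a connected graph. A \emph{strategy} assigns to each disturbance a solution on $[0,\infty)$, with arbitrary locally integrable inputs of the normal agents, such that disturbances that agree on $[0,t]$ give solutions that agree on $[0,t]$. It is \emph{$\rho$-safe} if, on all these solutions, all distances are at least $\rho$ and no link is lost. The latter means that $|x_{ij}(t)|\leq R$ implies $|x_{ij}(t')|<R$ for all $t'>t$.\fin

\head{Theorem 3}Let (\ref{anti}) hold, $\rho>0$ and $0<\eps\leq1/2$. If a $\rho$-safe strategy exists, then
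\[
f\leq Cg\ln^m(1/\eps),
\]
where $C$ depends only on $m,R,E,\bar k,\kappa,\rho$.\fin

\noindent\textbf{Proof : }A safe strategy remains safe when $\eps$ decreases, so it suffices to treat small $\eps$. Choose a disturbance and a time at which the number of links is as large as possible, and take this time as the new origin. For every continuation of the disturbance, the graph is then constant and unlinked agents are more than $R$ apart. Call the solution with zero continuation the \emph{reference}. By packing, all degrees are at most $(1+2R/\rho)^m$.

For a malicious agent put $p_i\triangleq v_i-\kappa\sum_{j\in\mathcal N(i)}x_{ij}$ and $Z_i\triangleq(x_i,p_i)$. Then
\begin{equation}\label{xp}
\dot x_i=p_i+\kappa\sum_{j\in\mathcal N(i)}x_{ij},\qquad
\dot p_i=-\sum_{j\in\mathcal N(i)}F_{k_i}(x_{ij})+w_i .
\end{equation}
Both sums are bounded. Hence, for $T\geq1$, the vector $Z_i(T)$ lies within $CT^2$ of its reference value.

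Define an auxiliary system from (\ref{xp}) as follows. For each normal $j$, replace $x_{ij}$ by its value on the reference. Replace each $F_{k_i}$ by a smooth, compactly supported extension from the ball $|x|\leq R$. The auxiliary system involves no feedback from the normal agents, and the reference solves it when $w=0$. Let $\tilde Z$ be its solution with the same disturbance and initial state as $Z$.

Let $\ell_i$ be the graph distance from $i$ to the set of normal agents, and let $D_i\triangleq\|Z_i-\tilde Z_i\|$. There is a constant $\alpha\geq1$, which also bounds the Lipschitz constant of the auxiliary system, such that
\[
D_i(t)\leq\alpha\int_0^t\Big(\max_j D_j+\mathbf 1_{\{\ell_i=1\}}\Big)ds .
\]
The maximum runs over $i$ and its malicious neighbors. Gronwall's inequality for $\max_ie^{\ell_i}D_i$ gives $D_i(T)\leq e^{3\alpha T-\ell_i}$. Call $i$ \emph{near} if $\ell_i\leq3\alpha T$, and let $\theta f$ be the number of near malicious agents. For every other malicious agent, $\tilde Z_i(T)$ lies within $CT^2$ of the reference.

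A disturbance on $[0,1]$ can bring $\tilde Z(1)$ to any point of a cube of radius $c\eps$ around the reference. Indeed, let $\mathcal L$ be the Laplacian of the subgraph of malicious agents. The deviations from the reference satisfy
\[
\delta\dot x=\delta p+\kappa(\mathcal L\otimes I_m)\delta x,\qquad
\delta\dot p=O(\|\delta x\|)+w.
\]
Choose $\delta x$ to be the cubic with the required end values and end derivatives, and solve for $\delta p$ and $w$. Then $\|w\|\leq\eps$ if $c$ is small.

Let $w=0$ on $[1,T]$. All coordinates of $\tilde Z(T)$ are then within $e^{\alpha T}$ of the reference. Each agent that is not near has a malicious neighbor, so the auxiliary system has divergence $m\kappa\operatorname{tr}\mathcal L\geq m\kappa(1-\theta)f$. Comparing the volume of the cube with that of its image gives
\[
(2c\eps)^{2mf}e^{m\kappa(1-\theta)f(T-1)}\leq(CT^2)^{2mf}e^{2m\alpha T\theta f}.
\]
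Consequently,
\[
\kappa T-\theta(\kappa+2\alpha)T\leq\kappa+2\ln(CT^2/\eps).
\]
Take $T=(8/\kappa)\ln(1/\eps)$. For small $\eps$ the right-hand side is at most $\kappa T/2$, so $\theta\geq\kappa/(2\kappa+4\alpha)$. Every near agent is within distance $3\alpha TR$ of a normal agent. Packing gives $\theta f\leq g(1+6\alpha TR/\rho)^m$, and the theorem follows.\fin

\head{Theorem 4}Let (\ref{anti}) hold and let $w=0$. Consider a planned flock with a connected graph, with all distances at least $\rho>0$ and different from $R$, and on which (\ref{mal}) vanishes. Let $\Gamma\geq1$. Suppose that, for all small $\delta>0$ and all initial errors of size at most $\delta$, some input of the normal agents keeps all errors at most $\Gamma\delta$. Then
\[
\Gamma\geq\tfrac14e^{cf/g},
\]
where $c$ depends only on $m,R,E,\bar k,\kappa,\rho$.\fin

\noindent\textbf{Proof : }Let $Z\in\mathbb R^{2mf}$ and $Y\in\mathbb R^{2mg}$ be the errors of the malicious and the normal agents, divided by $\delta$. Then
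\[
\dot Z=AZ+BY+O(\Gamma^2\delta),\qquad\|Z\|,\|Y\|\leq\Gamma .
\]
The degrees are bounded, so $\|A\|,\|B\|\leq\alpha$ for a constant $\alpha\geq1$. Also $\operatorname{tr}A\geq m\kappa f$. Fix $T\geq1$ and take $\delta$ small. For each $Z_0$ with $\|Z_0\|\leq1$, the point $e^{AT}Z_0$ is within $2\Gamma$ of a vector $-\int_0^Te^{A(T-t)}BY(t)\,dt$ with $\|Y\|\leq\Gamma$.

Keep the first $P\triangleq\lceil4\alpha T\rceil$ terms of the exponential series in this integral. The integral changes by at most
\[
\alpha T\Gamma\sum_{j\geq P}\frac{(\alpha T)^j}{j!}\leq\alpha T\Gamma e^{e\alpha T-P}\leq\Gamma .
\]
The truncated integral has norm at most $\Gamma e^{2\alpha T}$. It lies in the range of $[B,AB,\dots,A^{P-1}B]$, which has dimension at most $2mgP$. The set of such vectors is covered by $(3e^{2\alpha T})^{2mgP}$ cubes of radius $\Gamma$. Thus the same number of cubes of radius $4\Gamma$ covers the image of the unit cube under $e^{AT}$. Comparing volumes yields
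\[
\kappa fT\leq2f\ln(4\Gamma)+CgT^2 .
\]
The choice $T=\max\{1,(4/\kappa)\ln(4\Gamma)\}$ gives $f\leq Cg\ln(4\Gamma)$.\fin

\subsection{Line configuration based flocking control}
Let $g\geq2$ and $n\triangleq\lceil f/\lfloor g/2\rfloor\rceil$. In the planned flock, all agents stand on the first coordinate axis at time $0$, with a spacing $d\in(R/2,R)$. The graph is therefore a path. The malicious agents are divided into at most $\lfloor g/2\rfloor$ \emph{files} of at most $n$ consecutive agents. Each file has its own two normal agents, a \emph{keeper} at one end and an \emph{anchor} at the other. Any remaining normal agents stand at the end of the line and act as anchors. Since $F_k$ is odd, every malicious agent is balanced for all gains, as in \cite[Lemma 1]{zhang}.

Consider a file of $n$ agents; the same constants will serve for shorter files. Label the keeper $0$, the malicious agents $1,\dots,n$, and the anchor $n+1$. For small errors $\xi_i\triangleq x_i-x_i^*$, equation (\ref{mal}) gives
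\begin{equation}\label{lin}
\ddot\xi_i=k_{vi}(\Delta\dot\xi)_i+\operatorname{diag}\big(a^\parallel(k_i),a^\perp(k_i),\dots,a^\perp(k_i)\big)(\Delta\xi)_i+w_i+O\Big(\max_{|j-i|\leq1}\|\xi_j\|^2\Big),
\end{equation}
where
\[
a^\parallel(k)\triangleq k_aV_a''(d)+k_rV_r''(d),\qquad
a^\perp(k)\triangleq\big(k_aV_a'(d)+k_rV_r'(d)\big)/d .
\]
Agent $i$ passes on the motion of its neighbors through the factor $k_{vi}s+a(k_i)$, where $s$ is the Laplace variable and $a$ is $a^\parallel$ or $a^\perp$. An attacker could try to hide an unstable mode behind the zero of this factor. A spacing close to $R$ prevents this.

\head{Lemma 1}Let $\sigma\triangleq\underline k/(4\bar k)$. There is $E_0\geq2$ such that the following holds for $d\triangleq R\sqrt{1-1/E_0}$ and every $E\geq E_0$. For each $a\in\{a^\parallel,a^\perp\}$ there is $\omega\geq48\bar k/\sigma$ with
\[
\sigma\omega^2\leq a(k)\operatorname{sgn}(k_a)\leq\omega^2\qquad\text{for all }k\in\mathcal K .
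\]

\noindent\textbf{Proof : }Put $S\triangleq R^2(1+1/E)$, so that $V_a(r)=r^2/(S-r^2)$ and $V_r(r)=S/(r^2+R^2/E)-1$. Since $d^2\geq R^2/2$ and $S-d^2\leq2R^2/E_0$, differentiation gives
\[
V_a''(d)\geq\frac{V_a'(d)}{d}=\frac{2S}{(S-d^2)^2}\geq\frac{E_0^2}{2R^2},\qquad
|V_r''(d)|,\ \frac{|V_r'(d)|}{d}\leq\frac{36}{R^2}.
\]
Let $P$ be $V_a''(d)$ or $V_a'(d)/d$, according to $a$. For large $E_0$ one has $\underline kP/2\leq a(k)\operatorname{sgn}(k_a)\leq2\bar kP$. Take $\omega^2=2\bar kP$, and increase $E_0$ until $\omega\geq48\bar k/\sigma$.\fin

Fix such $E$ and $d$. Let $h_0\triangleq1/(24\omega_{\max})$, where $\omega_{\max}$ is the larger of the two values of $\omega$, and let $h\leq h_0$. Each coordinate is treated separately, in the rescaled time $\omega t$. With the anchor error set to zero, its linear part is
\begin{equation}\label{chain}
\xi_0''=u,\qquad\xi_i''=b_i(\Delta\xi')_i+a_i(\Delta\xi)_i\quad(1\leq i\leq n),\qquad\xi_{n+1}=0,
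\end{equation}
where $\sigma\leq|a_i|\leq1$ and $|b_i|\leq\sigma/48$. The physical input of the keeper is $\omega^2u$. The state $X\triangleq(\xi_0,\xi_0',\dots,\xi_n,\xi_n')$ has dimension $\nu\triangleq2n+2$ and satisfies $X'=AX+Bu$ with $\|A\|\leq5$. The rescaled sampling period is $\tau\triangleq\omega h\leq1/24$. For constant gains, the sampled system is
\begin{equation}\label{samp}
X_{j+1}=\Phi X_j+\Psi u_j,\qquad y_j=HX_j,
\end{equation}
where $\Phi\triangleq e^{\tau A}$, $\Psi\triangleq\int_0^\tau e^{sA}B\,ds$, and $HX\triangleq(\xi_0,\xi_1)$. Note that $\|\Phi\|\leq2$ and $\|\Psi\|\leq2\tau\leq1$.

Put $\mu\triangleq3+1152/\sigma$. Let $L$ be the least integer with $2^L>100\nu\mu^n$, and put
\[
\Lambda\triangleq50\nu\mu^n\tau^{-L-1},\qquad\Lambda'\triangleq3\cdot2^{8L}\Lambda^2 .
\]
Then $L\leq Cn$ and $\Lambda,\Lambda'\leq e^{Cn}$. None of these numbers depends on the actual gains.

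\emph{Controller of an anchor.} At each sampling time an anchor measures its own error $(\xi,\dot\xi)$ and applies, in the original time scale,
\begin{equation}\label{anchor}
u=-\xi/h^2-3\dot\xi/(2h).
\end{equation}

\emph{Controller of a keeper.} Time is divided into \emph{epochs} of $8L$ samples, numbered $j=0,\dots,8L-1$ within each epoch. In each coordinate the keeper does the following.
\begin{enumerate}
\item It records $y_0,\dots,y_{7L-1}$. During this time its input is zero, except for one pulse $u_{3L}=r\triangleq\max_{j<L}\|y_j\|$.
\item Call $\gamma=(\gamma_0,\dots,\gamma_{3L-1})$ \emph{admissible} if $\|\gamma\|\leq\Lambda'$ and $\gamma_l=0$ for $L\leq l<2L$. The keeper forms
\begin{equation}\label{shift}
y_j^\gamma\triangleq\sum_{l=0}^{3L-1}\gamma_l\,y_{3L+j-l},\qquad0\leq j<4L,
\end{equation}
and finds an admissible $\gamma$ that minimizes
\begin{equation}\label{lp}
\max_{0\leq j<L}\ \max\big\{\|y^\gamma_{L+j}-y_{6L+j}\|,\ \|y^\gamma_{3L+j}\|\big\}.
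\end{equation}
\item It applies $u_{7L+j}=r\gamma_{2L+j}$ for $0\leq j<L$.
\end{enumerate}

\head{Remark 1}The keeper combines shifted copies of its record into a trajectory that passes through the present state and ends at rest. It then plays the last part of that trajectory. Problem (\ref{lp}) is a linear program of size $O(n)$. Its only data are the position errors of the keeper and of one neighbor.\fin

\head{Theorem 5}Let Assumption 1 hold, $E\geq E_0$, $h\leq h_0$ and $U>0$. There are constants $C_1,C_2$ such that the following holds for the above design and all $f\geq1$, $g\geq2$. Suppose that the gains are piecewise constant, and that the instants at which any gains of a given file change are at least $C_1n$ apart. Suppose that the initial errors are at most $\eps_0$, that the disturbances and measurement errors are at most $\eps$, and that
\[
\eps_0+\eps\leq e^{-C_2n}.
\]
Then the graph remains the planned path, all distances exceed $R/2$, and the normal agents satisfy $\|u_i\|\leq U$. The errors and the inputs of all agents at time $t$ are at most
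\begin{equation}\label{iss}
e^{C_1n}\big(2^{-t/(C_1n)}\eps_0+\eps\big).
\end{equation}
\fin

Two lemmas are needed. The first shows that a file can be observed and steered from one end at a cost that is only exponential in its length, for all gains at once.

\head{Lemma 2}For all constant gains in $\mathcal K$ and all $X\in\mathbb R^\nu$:

\noindent(a) $\|X\|\leq\Lambda\max_{0\leq j<L}\|H\Phi^jX\|$;

\noindent(b) some input with $|u_j|\leq\Lambda\|X\|$ steers (\ref{samp}) from $0$ to $X$ in $L$ steps.\fin

\noindent\textbf{Proof : }Let $J\triangleq(\Phi-I)/\tau$. Then $\|J\|\leq(e^{5\tau}-1)/\tau\leq6$. Since $\|\tau A\|<\ln2$, the series of the logarithm gives
\begin{equation}\label{log}
A=JQ,\qquad B=Q\Psi/\tau,\qquad Q\triangleq\sum_{l\geq0}\frac{(-\tau J)^l}{l+1}.
\end{equation}

(a) Let $X\neq0$. On row vectors define the seminorm $[\phi]\triangleq\sup_{j\geq0}12^{-j}|\phi J^jX|$. Clearly $[\phi J]\leq12[\phi]$. Since $12\tau\leq1/2$, (\ref{log}) gives $[\phi Q]\leq2[\phi]$ and $[\phi A]\leq24[\phi]$.

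Let $\phi_i$ be the row that reads $\xi_i$, with $\phi_{n+1}=0$. Then $\phi_iA$ reads $\xi_i'$, and (\ref{chain}) says that
\[
\phi_iA^2=(\Delta\phi)_i(a_iI+b_iA),\qquad1\leq i\leq n.
\]
As $|a_i|-24|b_i|\geq\sigma/2$, it follows that $[(\Delta\phi)_i]\leq(1152/\sigma)[\phi_i]$. Hence $[\phi_{i+1}]\leq\mu\max\{[\phi_i],[\phi_{i-1}]\}$, and
\[
\|X\|\leq24\mu^n\max\{[\phi_0],[\phi_1]\}.
\]
In $[\phi_0]$ and $[\phi_1]$, the terms with $j\geq L$ are at most $2^{-L}\|X\|$. For $j<L$, expand $J^j=\tau^{-j}(\Phi-I)^j$. This gives
\[
\|X\|\leq24\mu^n\max\Big\{2^{-L}\|X\|,\ \tau^{-L}\max_{j<L}\|H\Phi^jX\|\Big\}.
\]
By the choice of $L$, the second entry must be the larger one, which proves (a).

(b) Fix a row vector $p\neq0$. On column vectors define $[z]\triangleq\sup_{j\geq0}12^{-j}|pJ^jz|$. Again $[Qz]\leq2[z]$ and $[Az]\leq24[z]$. Let $e_i$ and $z_i$ be the unit vectors of the coordinates $\xi_i$ and $\xi_i'$, so that $z_0=B$. Let $\Delta_{ji}$ be $-2$ if $j=i$, be $1$ if $|j-i|=1$, and be $0$ otherwise. Then, for $0\leq i\leq n$,
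\begin{equation}\label{cols}
Az_i=e_i+\sum_{j=1}^n\Delta_{ji}b_jz_j,\qquad Ae_i=\sum_{j=1}^n\Delta_{ji}a_jz_j .
\end{equation}
Put $\zeta_j\triangleq(a_jI+b_jA)z_j$ for $1\leq j\leq n$, and $\zeta_j\triangleq0$ otherwise. Then $A^2z_i=(\Delta\zeta)_i$, and $[\zeta_j]\geq(\sigma/2)[z_j]$ for $1\leq j\leq n$. Therefore
\[
[\zeta_1]\leq576[B],\qquad[\zeta_{i+1}]\leq\mu\max\{[\zeta_i],[\zeta_{i-1}]\}\quad(1\leq i<n).
\]
It follows that $[z_i]\leq\mu^n[B]$, and then $[e_i]\leq25\mu^n[B]$ by (\ref{cols}). Moreover $[B]\leq2[\Psi]/\tau$ by (\ref{log}). Splitting $[\Psi]$ at $j=L$ as in (a) gives
\[
|p|_1\leq\frac{50\nu\mu^n}{\tau}\max\Big\{2\tau\,2^{-L}|p|_1,\ \tau^{-L}\max_{j<L}|p\Phi^j\Psi|\Big\}.
\]
Hence $|p|_1\leq\Lambda\max_{j<L}|p\Phi^j\Psi|$ for every $p$. By the separation theorem, the convex hull of the vectors $\pm\Lambda\Phi^j\Psi$, $j<L$, contains the unit cube. This proves (b).\fin

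\head{Lemma 3}Suppose that the gains are constant during an epoch, and that both equations in (\ref{samp}) are perturbed by terms of norm at most $\eta$. Then the keeper achieves $\|X_{8L}\|\leq e^{Cn}\eta$, for every $X_0$.\fin

\noindent\textbf{Proof : }Write $a\lesssim b$ for $a\leq e^{Cn}b$. Let $(\bar X,\bar y)$ be the unperturbed response to the same $X_0$ and the inputs actually applied. Since $\|\Phi\|\leq2$ and $L\leq Cn$,
\begin{equation}\label{close}
\|X_j-\bar X_j\|\lesssim\eta,\qquad\|y_j-\bar y_j\|\lesssim\eta
\end{equation}
throughout the epoch. Let $\eta_1\triangleq\max_{j<L}\|y_j-\bar y_j\|\lesssim\eta$. Lemma 2(a) gives $\|X_0\|\leq\Lambda(r+\eta_1)$. If $r\leq\eta_1$, then $X_0$ and all inputs are $\lesssim\eta$, and the claim follows. So assume $r>\eta_1$. Then $\|X_0\|\leq2\Lambda r$ and $\|\bar X_{6L}\|\leq3\cdot2^{6L}\Lambda r$.

Define $\bar X^\gamma$ and $\bar y^\gamma$ as in (\ref{shift}). By linearity and time invariance, they form a trajectory of (\ref{samp}) for $0\leq j<4L$. Its input is $r\gamma_j$, where $\gamma_j\triangleq0$ for $j\geq3L$.

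We first show that the minimum in (\ref{lp}) is small. By Lemma 2(b), there is an input $r\gamma$ that steers $0$ to $\bar X_{6L}$ in $L$ steps, vanishes for the next $L$ steps, and returns the state to $0$ in $L$ further steps. It can be chosen with $\|\gamma\|\leq\Lambda'$, so $\gamma$ is admissible. Put $\Pi\triangleq\sum_l\gamma_l\Phi^{3L-1-l}$. The return to $0$ means that $\Pi\Psi=0$. Since $\Pi$ commutes with $\Phi$, and the vectors $\Phi^j\Psi$ span $\mathbb R^\nu$, it follows that $\Pi=0$. Now $\bar X_j=\Phi^jX_0$ for $j\leq3L$, and so
\[
\bar X_0^\gamma=\Phi\Pi X_0=0 .
\]
Thus $\bar X^\gamma$ is exactly the trajectory just constructed: $\bar X^\gamma_L=\bar X_{6L}$ and $\bar X^\gamma_{3L}=0$. For this $\gamma$, the expression (\ref{lp}) vanishes when $y$ is replaced by $\bar y$. By (\ref{close}), the minimum in (\ref{lp}) is $\lesssim\eta$.

Now let $\gamma$ be the minimizer chosen by the keeper. By (\ref{close}) again, (\ref{lp}) with $\bar y$ in place of $y$ is $\lesssim\eta$. The inputs vanish on all windows that occur in (\ref{lp}), so Lemma 2(a) yields
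\[
\|\bar X^\gamma_L-\bar X_{6L}\|\lesssim\eta,\qquad\|\bar X^\gamma_{3L}\|\lesssim\eta .
\]
Finally, $u_{6L+j}=r\gamma_{L+j}$ for $0\leq j<2L$. Hence $\|\bar X_{8L}-\bar X^\gamma_{3L}\|\lesssim\eta$, and (\ref{close}) gives the claim.\fin

\noindent\textbf{Proof of Theorem 5 : }\emph{Part A} estimates the nonlinear system over one epoch, and \emph{Part B} iterates the estimate. Choose $\delta_0\in(0,1)$ with $2\sqrt m\,\delta_0<\min\{R-d,\ d-R/2\}$. While all errors are at most $\delta_0$, the graph is the planned path, all distances exceed $R/2$, and (\ref{lin}) holds. Consider a solution up to the first time at which an error reaches $\delta_0$. The bounds below show that this never happens.

\emph{Part A.} Number the epochs by $l=0,1,\dots$. Put $e_0\triangleq\eps_0+\eps$, and $e_l\triangleq\eps$ for $l\geq1$. The sampled closed-loop matrix of (\ref{anchor}) is
\[
\begin{pmatrix}1/2&h/4\\-1/h&-1/2\end{pmatrix},
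\]
whose square is zero. So the error and the input of an anchor are at most $Ce_l$ in epoch $l$.

Fix a file. Let $z_l$ be the largest error of agents $0,\dots,n$ at the start of epoch $l$, and let $M_l$ be their largest error during that epoch. Put $q_l\triangleq z_l+e_l$. By (\ref{lin}), each coordinate obeys (\ref{chain}) up to a perturbation of size $C(e_l+M_l^2)$. Therefore, with $\Gamma\triangleq e^{Cn}\geq1/\delta_0$ for a large enough $C$,
\begin{align}
M_l&\leq\Gamma(q_l+M_l^2)&&\text{in every epoch},\label{any}\\
z_{l+1}&\leq\Gamma(e_l+M_l^2)&&\text{in an epoch with constant gains}.\label{good}
\end{align}
Inequality (\ref{good}) is Lemma 3. For (\ref{any}), note that $\|A\|\leq5$ even when the gains change. Gronwall's inequality on the first $L$ samples gives $r\lesssim q_l+M_l^2$. All inputs in the epoch are at most $\Lambda'r$, and a second use of Gronwall's inequality gives (\ref{any}). The input of the keeper obeys the same bound. The argument also applies to every initial part of the epoch, with $M_l$ replaced by the running maximum.

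Suppose that $q_l\leq\theta\triangleq1/(24\Gamma^4)$. As long as the running maximum is at most $1/(2\Gamma)$, (\ref{any}) shows that it is at most $2\Gamma q_l<1/(2\Gamma)$. By continuity, $M_l\leq2\Gamma q_l<\delta_0$. Since $e_{l+1}\leq e_l$, this gives
\begin{align*}
q_{l+1}&\leq3\Gamma q_l&&\text{in every epoch},\\
q_{l+1}&\leq2\Gamma e_l+4\Gamma^3q_l^2\leq2\Gamma e_l+q_l/(6\Gamma)&&\text{in an epoch with constant gains}.
\end{align*}

\emph{Part B.} Choose $C_1$ with $C_1n\geq16Lh$. Then the gains are constant in at least one of any two consecutive epochs. In either order, Part A gives
\[
q_{l+2}\leq q_l/2+6\Gamma^2e_l\qquad\text{whenever }3\Gamma q_l\leq\theta .
\]
Choose $C_2$ so large that $42\Gamma^3(\eps_0+\eps)\leq\theta$ and that the anchor errors stay below $\delta_0$. Since $q_0\leq2\eps_0+\eps$, induction gives
\[
q_{2j}\leq14\Gamma^2(2^{-j}\eps_0+\eps),\qquad j\geq0.
\]
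During epochs $2j$ and $2j+1$, the errors of agents $0,\dots,n$ and the input of the keeper are therefore at most $84\Gamma^4(2^{-j}\eps_0+\eps)$. This holds for every file, with constants independent of the number of files. The inputs of the malicious agents are bounded by a constant times the errors. Increasing $C_1$ gives (\ref{iss}), and then increasing $C_2$ gives $\|u_i\|\leq U$.\fin

\noindent\textbf{Proof of Theorem 1 : }For the lower bound, take $\eps_1<U$. Apply Theorem 2 with the gains $(-\bar k,1,1)$, with the normal agents at their planned initial states, and with $\Omega$ the cube of radius $\eps$ around the planned initial state of the malicious agents. Requirement \ding{172} forces $\bar khf\leq g\ln\lceil U/\eps\rceil$.

For the upper bound, put $n_\eps\triangleq\lfloor C_2^{-1}\ln(1/(2\eps))\rfloor$. For small $\eps$ one has $n_\eps\geq c\ln(1/\eps)$. Take $g=2\lceil f/n_\eps\rceil$, so that $n\leq n_\eps$. Theorem 5 with $\eps_0=\eps$ gives \ding{172} and \ding{173}. Estimate (\ref{iss}) with zero disturbances and measurement errors gives \ding{174}.\fin

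\head{Remark 2}Since $n\leq1+3f/g$, the design amplifies small initial errors by at most $e^{C(1+f/g)}$. By Theorem 4, no formation of the kind considered there can avoid an exponent proportional to $f/g$. For the worst case in $\mathcal K$, knowledge of the gains, global sensing, communication and unlimited actuators together improve only the constant in this exponent.\fin

\subsection{Gains with protected signs}
The lower bounds use an inverted alignment gain. If the signs of two gains are protected, one normal agent can serve polynomially many malicious agents in $1/\eps$.

\head{Proposition 1}Let $E\geq E_0$ and $h,U>0$. Suppose that the gains are constant, lie in $\mathcal K$, and satisfy $k_{vi},k_{ai}\geq\underline k$. Use the above formation, with every normal agent applying (\ref{anchor}). There is $c>0$ such that \ding{172}--\ding{174} and the input bound hold whenever $\eps\leq cn^{-6}$. Hence, for small $\eps$, $O(1+\eps^{1/6}f)$ normal agents suffice.\fin

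\noindent\textbf{Proof : }Let $Z$ be the largest error of the malicious agents of a file. Regard $\Delta$ as an $n\times n$ matrix with zero boundary values. While all errors are below $\delta_0$, each coordinate satisfies
\[
\ddot\xi=\mathsf b\Delta\dot\xi+\mathsf a\Delta\xi+D,\qquad\|D\|\leq C(\eps+Z^2).
\]
By Lemma 1, $\mathsf a$ and $\mathsf b$ are diagonal matrices with entries between two positive constants. The matrix $G\triangleq(-\Delta)^{-1}$ is positive definite with entries in $[0,n]$, so $G\preceq n^2I$. The vector $z\triangleq\Delta\xi$ satisfies $G\ddot z=-\mathsf b\dot z-\mathsf az-D$. Put $\beta\triangleq\underline k/(2n^2)$, so that $\beta G\preceq\mathsf b/2$, and define
\[
W\triangleq\tfrac12\dot z^TG\dot z+\tfrac12z^T\mathsf az+\beta\big(z^TG\dot z+\tfrac12z^T\mathsf bz\big).
\]
Since $|\beta z^TG\dot z|\leq\frac14\dot z^TG\dot z+\frac\beta2z^T\mathsf bz$, the function $W$ is comparable to $\dot z^TG\dot z+|z|^2$. Moreover,
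\[
\dot W=-\dot z^T(\mathsf b-\beta G)\dot z-\beta z^T\mathsf az-(\dot z+\beta z)^TD\leq-c'n^{-2}W+Cn\|D\|^2
\]
for a constant $c'>0$. Sum $W$ over the coordinates. From $\xi=-Gz$ and the Cauchy--Schwarz inequality, $Z^2\leq Cn^3W$. Thus
\[
\dot W\leq-c'n^{-2}W+Cn\eps^2+Cn^7W^2,\qquad W(0)\leq Cn\eps^2 .
\]
If $\eps\leq cn^{-6}$ with $c$ small, comparison gives $W\leq Cn^3\eps^2$, and the last term is at most $c'n^{-2}W/2$. Hence $Z\leq Cn^3\eps<\delta_0$, and the inputs of the normal agents are at most $C\eps\leq U$. Without disturbances and measurement errors, the term $Cn\eps^2$ is absent for $t\geq2h$, so $W\to0$.\fin

\section{Conclusion}
Under the assumptions of Theorem 1, a normal agent with a bounded, sampled input can contain a number of malicious agents that is logarithmic in $1/\eps$, and no more. Near a planned formation, an arbitrarily small fraction of normal agents therefore suffices once $\eps$ is small enough, with a tolerance independent of the size of the swarm. At fixed $\eps$, that fraction cannot tend to zero.

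The constants in the construction are not optimized and are far from practical, and no experiment is reported. Capture from distant initial states, normal agents in arbitrary places, and attraction gains near zero are not treated. For unrestricted continuous-time inputs and $m\geq2$, the largest ratio $f/g$ that can be held without losing links or a fixed minimum distance lies between the orders $\ln(1/\eps)$ and $\ln^m(1/\eps)$. Its exact order remains open.

\end{document}
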